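# Individualization and Refinement Climbs the Weisfeiler–Leman Hierarchy without Losing Invariance

Claude

*Autonomous unpublished manuscript*

## Abstract

GNN-IR, the individualization-refinement network of Dupty and Lee, is more expressive than the 1-dimensional Weisfeiler–Leman (1-WL) test. Because it breaks ties arbitrarily, its width-one version is guaranteed to be permutation invariant for all cell selectors only on the class of Tinhofer graphs. We determine its power on this class at every depth. For each $L\ge1$, width-one GNN-IR with $L$ layers is strictly more expressive than $L$-WL and strictly less expressive than $(L+1)$-WL. The proof has two main parts. First, on Tinhofer graphs a single path of $L$ individualizations can reproduce any distinction made by $L$-WL, which is false for general graphs. Second, we characterize the Cai–Fürer–Immerman graphs that are Tinhofer. As a consequence, Tinhofer graphs have unbounded WL dimension, reaching $(1-o(1))\log_2 n$ on at most $n$ nodes. The separation from $L$-WL extends to every width and to connected graphs without attributes.

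## 1 Introduction

Message passing graph neural networks (GNNs) cannot distinguish graphs that 1-WL leaves undistinguished (Xu et al. 2019; Morris et al. 2019). Higher levels of the WL hierarchy are stronger, but level $d$ maintains a color for every $d$-tuple of nodes. Dupty and Lee (2022) proposed a cheaper model, GNN-IR. Each of its $L$ layers selects $k$ nodes, individualizes them separately, refines by message passing and merges the results.

Their main theorem (their Proposition 1) states that GNN-IR distinguishes whatever 1-WL does, and also a pair of six-node graphs that 1-WL does not. They leave the comparison with higher levels of WL open.

That comparison must take invariance into account. A network that breaks ties arbitrarily may give different outputs on two copies of the same graph. The class on which one path of individualizations is always safe is that of the *Tinhofer graphs* (Arvind et al. 2017). It contains every graph identified by 1-WL, which is the class considered in Dupty and Lee's proof.

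Two questions arise. Does some fixed level of WL already distinguish all Tinhofer graphs, and so match everything the network does there? If not, how many layers are needed to pass a given level?

We answer both. On Tinhofer graphs, for width one and every $L\ge1$,
$$
L\text{-WL}\ \subsetneq\ \text{GNN-IR of depth }L\ \subsetneq\ (L+1)\text{-WL},
$$
where each method stands for the set of pairs it can separate. We also describe the middle term exactly: one well-chosen path is as expressive as enumerating all $n^L$ tuples of individualized nodes.

## 2 Related Work

Tinhofer (1991) showed that one arbitrary path of individualizations decides isomorphism of compact graphs. Arvind et al. (2017) named the larger class on which this procedure always works and characterized it by stabilizer orbits. Bhattacharjee, Panse and Sarma (2026) study how many individualizations remain safe outside that class. Guo, Hou and Wu (2021) and Pellizzoni et al. (2024) brought Tinhofer's procedure into GNNs, and Franks et al. (2023) use random paths. When run until the coloring is discrete, the procedure distinguishes all Tinhofer graphs. To our knowledge, it was not known whether a fixed level of WL does the same.

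Other models obtain invariance by trying all tuples. Qian et al. (2022) show that marking all $L$-tuples is bounded by $(L+1)$-WL and, for $L\ge2$, incomparable with $L$-WL. Related hierarchies are due to Raßmann, Schindling and Schweitzer (2024) and Soeteman and ten Cate (2025). Our upper bound uses the same standard pebbling argument. The new points are that incomparability becomes inclusion on Tinhofer graphs, and that both inclusions are strict inside that class.

Our examples are the graphs of Cai, Fürer and Immerman (CFI, 1992), in the form without edge gadgets used by Fürer (2001) and Roberson (2022). Their WL-equivalence at large treewidth is known (Dawar and Richerby 2007). So is the description of their orbits by cycles (see Lichter 2022). Gire and Hoang (1998) distinguish CFI graphs by making choices inside orbits in a *prescribed* order. The Tinhofer property requires *every* order to be safe. Indeed, Bhattacharjee et al. use CFI gadgets to construct graphs that are not Tinhofer.

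## 3 Preliminaries

Graphs are finite and simple. They may carry node attributes $a(v)$, which isomorphisms preserve. Tuples may have repeated entries.

### 3.1 Individualization and refinement

For a tuple $S=(s_1,\dots,s_m)$ of nodes of $G$, put
$$
\chi^0_S(v)=\big(a(v),\{j:s_j=v\}\big),\qquad
\chi^{t+1}_S(v)=\big(\chi^t_S(v),\{\!\{\chi^t_S(u):u\in N(v)\}\!\}\big).
$$
The *color* of $v$ is $\chi_S(v)=(\chi_S^t(v))_{t\ge0}$. The *type* of $S$ is $\mathrm{tp}(G,S)=\{\!\{\chi_S(v):v\in V(G)\}\!\}$. Color classes are called *cells*, and a coloring is *discrete* if all cells are singletons. A partition is *equitable* if nodes in the same part have equally many neighbors in each part.

We use three standard facts.

- **(F1)** The cells form the coarsest equitable partition refining $\chi_S^0$. This also holds in disjoint unions, so it applies when comparing graphs. On a finite family of graphs, finitely many rounds determine the colors.
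- **(F2)** If $T$ arises from $S$ by a fixed deletion or permutation of entries, then $\chi_S(v)$ determines $\chi_T(v)$, independently of the graph.
- **(F3)** If $\mathrm{tp}(G,S)=\mathrm{tp}(H,S')$ and $\chi_S$ is discrete, the color-preserving bijection is an isomorphism taking $S$ to $S'$.

Call $S$ *exact* if the cells of $\chi_S$ are the orbits of the group of automorphisms fixing every entry of $S$. A graph is *Tinhofer* if all its tuples, including the empty one, are exact. Arvind et al. (2017) prove that this agrees with the algorithmic definition.

### 3.2 The $d$-WL test

We use the bijective characterization of $d$-WL (Cai et al. 1992; Hella 1996). Write $S[i\to w]$ for $S$ with its $i$-th entry replaced by $w$.

The test fails to distinguish $G$ and $H$, written $G\equiv_dH$, exactly when there is a nonempty $R\subseteq V(G)^d\times V(H)^d$ with the following property. Every $(S,S')\in R$ has a bijection $f:V(G)\to V(H)$ such that, for all $w$ and $i$:

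- **(W1)** the map $(S,w)\mapsto(S',f(w))$ is an isomorphism of the induced subgraphs;
- **(W2)** $(S[i\to w],\,S'[i\to f(w)])\in R$.

By repeated use of (W2), every $d$-tuple of $G$ occurs in some pair of $R$.

The *WL dimension* of $G$ is the least $d$ for which $G\equiv_dH$ implies $G\cong H$. We follow the "folklore" convention, so our $d$-WL is the $(d+1)$-WL of Dupty and Lee.

## 4 Model and Construction

### 4.1 GNN-IR

A GNN-IR of depth $L$ and width $k$ first computes node embeddings with a GNN. It then repeats the following steps $L$ times.

1. Score each node from its embedding and the pooled embeddings so far. Select $k$ nodes of highest score, breaking ties arbitrarily.
2. For each selected node $i$, copy the embeddings and replace $h_i$ by $h_i\odot\psi(h_i)$ in that copy.
3. Run a GNN on each copy, and combine each node's embedding with the pooled embedding of the copy.
4. Merge the copies by applying a multiset function at each node.

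The output is a permutation-invariant readout of the embeddings of all layers.

Our existence results use Dupty and Lee's assumption that the components are universal. Thus, on a finite family of graphs, they may be arbitrary functions of their inputs, and the GNNs may run until stabilization. Our upper bounds hold for all choices of components.

A network is *invariant on $G$* if all ways of breaking ties give the same output. In particular, the output then does not depend on the node numbering. A network *separates* $G$ and $H$ if no possible output on $G$ is a possible output on $H$.

### 4.2 Target cell selection

A *selector* $\sigma$ assigns to each type one of its colors. It is *proper* if it picks a non-singleton cell whenever one exists. A *$\sigma$-path* is a tuple in which each entry lies in the cell that $\sigma$ picks for the preceding entries.

**Lemma 1.** *Fix $\sigma$, $L$ and a finite family of graphs. There is a width-one, depth-$L$ GNN-IR $N_\sigma$ whose runs are the $\sigma$-paths $S$ of length $L$, and whose output encodes $\mathrm{tp}(G,S)$ injectively. If every graph in the family has at least $k$ singleton cells under $\chi_\emptyset$, then $N_\sigma$ can also be implemented with width $k$.*

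The proof is in the Appendix.

### 4.3 CFI graphs

Let $B$ be a connected *base graph* of minimum degree at least two, and let $c:V(B)\to\mathbb F_2$. Write $E(v)$ for the set of edges at $v$. The graph $C(B,c)$ has nodes
$$
(v,x),\qquad x\in\mathbb F_2^{E(v)},\quad \textstyle\sum_e x_e=c(v).
$$
The node $(v,x)$ has attribute $v$, and these nodes form the *fiber* over $v$. Nodes $(u,x)$ and $(v,y)$ are adjacent when $e=uv$ is an edge of $B$ and $x_e=y_e$.

For $Z\in\mathbb F_2^{E(B)}$, viewed as an edge set, let $\partial Z(v)$ be its degree at $v$ modulo two. The *shift* $(v,x)\mapsto(v,x+Z|_{E(v)})$ is an isomorphism from $C(B,c)$ to $C(B,c+\partial Z)$. Put
$$
G_B=C(B,0),\qquad H_B=C(B,\mathbf 1_r),
$$
where $r$ is any vertex. Shifting along a path shows that the choice of $r$ is irrelevant up to isomorphism.

A *transversal* consists of one node per fiber, such that nodes over adjacent vertices are adjacent. The zero vectors form a transversal of $G_B$. The graph $H_B$ has none: summing the parity conditions would count every edge twice and give $0=1$. Hence $G_B\not\cong H_B$.

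## 5 Analysis

Full proofs of the statements in this section are given in the Appendix.

**Permutation invariance.** Dupty and Lee's Lemma 1 asserts that a layer preserves orbit partitions. For invariance, these must be the orbits of the graph with its *current* coloring, and under that reading the assertion fails. The Shrikhande graph is vertex-transitive, and individualizing one node gives cells of sizes $1,6,9$. The stabilizer has order $12$, so the last cell is not an orbit.

Larger widths also need care. On a 4-cycle, two tied nodes may be adjacent or opposite. We therefore use the following form of the characterization of Arvind et al.

**Lemma 2.**

1. *If every $\sigma$-path in $G$ of length less than $L$ is exact, then the $\sigma$-paths of length $L$ form one orbit. In particular, $N_\sigma$ is invariant on $G$.*
2. *A graph $G$ is Tinhofer if and only if $N_\sigma$ is invariant on $G$ for all selectors and depths. In that case, tuples of equal type lie in the same orbit.*

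We next determine which CFI graphs have this property.

**Proposition 1.** *The graph $C(B,c)$ is Tinhofer if and only if no induced subgraph of $B$ with minimum degree at least two has a cut vertex. This holds whenever $B$ has no induced $2K_2$, that is, no induced pair of disjoint edges.*

**Expressive power.** On Tinhofer graphs, branching over all tuples adds no separating power.

**Proposition 2.** *For Tinhofer graphs $G,H$, the following are equivalent:*

1. *Some width-one GNN-IR of depth $L$ separates them.*
2. *Some $N_\sigma$ of depth $L$ separates them.*
3. *Their multisets of types of $L$-tuples differ.*

Our main result places this power in the WL hierarchy.

**Theorem 1.** *Let $L\ge1$.*

**(a)** *Any two Tinhofer graphs distinguished by $L$-WL are separated by a width-one, depth-$L$ GNN-IR that is invariant on both.*

**(b)** *There are Tinhofer graphs $G\equiv_LH$, with $(L+2)2^L$ nodes each, such that for every proper selector the depth-$L$ network $N_\sigma$ is invariant on both and separates them. For every width $k$, there is a pair with the same properties, on $O_k(L2^L)$ nodes, that is connected and has no attributes.*

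**(c)** *Any two graphs separated by a GNN-IR of width $k$ and depth $L$ are distinguished by $(kL+1)$-WL. For $k=1$ the converse fails, even for Tinhofer graphs.*

*Proof sketch.* For (a), suppose the graphs have the same types of $L$-tuples. Automorphisms then let us replace any entry of two matching tuples while keeping their types equal, which gives $L$-WL equivalence. For (b), take $B=K_{L+2}$. By Proposition 1 all choices are safe, and each layer removes one base vertex until the coloring is discrete. For strictness in (c), add a new common neighbor to every pair of vertices of $K_{L+2}$. Proposition 1 still applies, but no $L$ deletions destroy all cycles. ∎

By (F2), every $N_\sigma$ also separates all graphs in its family that 1-WL distinguishes, whether or not they are Tinhofer. Together with (b) for $L=1$, this recovers Dupty and Lee's theorem. By Lemma 1, part (a) also holds at width $k$ for graphs with $k$ singleton cells.

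**Corollary 1.** *For every $d\ge2$ there is a Tinhofer graph on $(d+1)2^{d-1}$ nodes with WL dimension exactly $d$. Hence the largest WL dimension of a Tinhofer graph on at most $n$ nodes is at least $\log_2n-\log_2\log_2n-O(1)$.*

**Size of the examples.** Among CFI graphs, exponential size is necessary if every selector is to be safe. Linear size suffices if the network may choose its selector.

**Proposition 3.**

1. *If $C(B,c)$ is Tinhofer and has $n$ nodes, its WL dimension is at most $8\log_2n+1$.*
2. *For every $d$ there are bounded-degree graphs $G\equiv_dH$ on $O(d)$ nodes, and a width-one GNN-IR of depth $O(d)$ that is invariant on both and separates them.*

Part 2 adapts the idea of Gire and Hoang. By Theorem 1(c), its depth is optimal up to a constant factor.

**Runtime analysis.** At width one, $N_\sigma$ performs $L+1$ refinements and keeps $n$ embeddings per layer, whereas $L$-WL keeps $n^L$ colors. Our statements concern expressive power only. The selector in Theorem 1(a) may depend on the pair, and we do not bound the size of the components or the cost of learning them.

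## 6 Conclusion

On the graphs where every selector is invariant, the depths of width-one GNN-IR interleave strictly with the levels of the WL hierarchy. No fixed level of WL captures this class.

Our logarithmic upper bound covers only CFI graphs, and we do not know whether it holds for all Tinhofer graphs. We also do not know whether the smaller class of compact graphs has bounded WL dimension.

## References

Arvind, V.; Köbler, J.; Rattan, G.; and Verbitsky, O. 2017. Graph isomorphism, color refinement, and compactness. *Computational Complexity* 26(3).

Bhattacharjee, S.; Panse, A.; and Sarma, J. 2026. A hierarchy of Tinhofer graphs: separations and membership testing. arXiv:2605.19702.

Cai, J.-Y.; Fürer, M.; and Immerman, N. 1992. An optimal lower bound on the number of variables for graph identification. *Combinatorica* 12(4).

Dawar, A.; and Richerby, D. 2007. The power of counting logics on restricted classes of finite structures. *CSL*.

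Dupty, M. H.; and Lee, W. S. 2022. Graph representation learning with individualization and refinement. arXiv:2203.09141.

Franks, B. J.; Anders, M.; Kloft, M.; and Schweitzer, P. 2023. A systematic approach to universal random features in graph neural networks. *TMLR*.

Fürer, M. 2001. Weisfeiler-Lehman refinement requires at least a linear number of iterations. *ICALP*.

Gire, F.; and Hoang, H. K. 1998. An extension of fixpoint logic with a symmetry-based choice construct. *Information and Computation* 144(1).

Grohe, M.; and Marx, D. 2009. On tree width, bramble size, and expansion. *J. Combin. Theory B* 99(1).

Guo, A. J. X.; Hou, Q.-H.; and Wu, O. 2021. Improving the expressive power of graph neural network with Tinhofer algorithm. arXiv:2104.01848.

Hella, L. 1996. Logical hierarchies in PTIME. *Information and Computation* 129(1).

Lichter, M. 2022. Witnessed symmetric choice and interpretations in fixed-point logic with counting. arXiv:2210.07869.

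Morris, C.; Ritzert, M.; Fey, M.; Hamilton, W. L.; Lenssen, J. E.; Rattan, G.; and Grohe, M. 2019. Weisfeiler and Leman go neural: higher-order graph neural networks. *AAAI*.

Pellizzoni, P.; Schulz, T. H.; Chen, D.; and Borgwardt, K. 2024. On the expressivity and sample complexity of node-individualized graph neural networks. *NeurIPS*.

Qian, C.; Rattan, G.; Geerts, F.; Morris, C.; and Niepert, M. 2022. Ordered subgraph aggregation networks. *NeurIPS*.

Raßmann, S.; Schindling, G.; and Schweitzer, P. 2024. Finite variable counting logics with restricted requantification. arXiv:2411.06944.

Roberson, D. E. 2022. Oddomorphisms and homomorphism indistinguishability over graphs of bounded degree. arXiv:2206.10321.

Seymour, P. D.; and Thomas, R. 1993. Graph searching and a min-max theorem for tree-width. *J. Combin. Theory B* 58(1).

Soeteman, A.; and ten Cate, B. 2025. Logical expressiveness of graph neural networks with hierarchical node individualization. *NeurIPS*.

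Tinhofer, G. 1991. A note on compact graphs. *Discrete Applied Mathematics* 30.

Xu, K.; Hu, W.; Leskovec, J.; and Jegelka, S. 2019. How powerful are graph neural networks? *ICLR*.

## Appendix: Proofs

### A.1 Networks and types

**Proof of Lemma 1.** We maintain that, after the path $T$ has been chosen, $h_v$ encodes $\chi_T(v)$ injectively and has a spare coordinate equal to $1$. The initial GNN achieves this for the empty path.

Pooling gives $\mathrm{tp}(G,T)$. Assign score $1$ to the cell picked by $\sigma$. Assign score $2$ to $k-1$ other singleton cells, chosen by a fixed order on colors. Assign score $0$ to all remaining nodes. The selected nodes are then these $k-1$ singletons and one arbitrary node of the target cell.

Let $\psi$ double the spare coordinate. In the copy for node $i$, the resulting coloring refines $\chi^0_{(T,i)}$ and is refined by $\chi_{(T,i)}$. By (F1), an injective GNN therefore computes $\chi_{(T,i)}$. Pooling then supplies $\mathrm{tp}(G,(T,i))$ to every node of the copy.

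By (F2), this type determines whether $i$ lies in the target cell. That holds for exactly one copy, and the merging function returns the color from that copy. The final readout encodes the multiset of colors. ∎

**Lemma 3.** *Let $S$ list, layer by layer, the nodes selected in a run of any GNN-IR on $G$. If $\mathrm{tp}(G,S)=\mathrm{tp}(H,S')$, then $S'$ is a possible run on $H$ with the same output.*

*Proof.* Color $G$ by $\chi_S$ and $H$ by $\chi_{S'}$. We show by induction over the computation that equally colored nodes of the disjoint union have equal embeddings.

This holds for the attributes. Message passing preserves it because the partition is equitable. Since the types agree, pooled embeddings agree, and so equally colored nodes have equal scores.

A color-preserving bijection maps $s_j$ to $s'_j$. Hence the relevant entries of $S'$ are a valid top-$k$ choice in each layer. The nodes $s_j,s_j'$ are the only two of their color, so individualizing them preserves the claim in the corresponding copies. Nodewise combination and merging also preserve it. The readouts are therefore equal. ∎

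**Lemma 4.** *If $G\equiv_{m+1}H$, every type of an $m$-tuple of $G$ occurs in $H$. If $\chi_S$ is discrete for some $m$-tuple $S$ of $G$, then $G$ has WL dimension at most $m+1$.*

*Proof.* Let $R$ witness the equivalence. We claim that $((S,w),(S',w'))\in R$ implies $\chi_S^t(w)=\chi_{S'}^t(w')$ for all $t$.

For $t=0$ this follows from (W1). The bijection $f$ of the pair maps the neighbors of $w$ onto those of $w'$, again by (W1). By (W2), $((S,u),(S',f(u)))\in R$ for all $u$. These two facts give the induction step.

Every $S$ occurs in such a pair, and the claim shows that its bijection preserves colors. This proves the first statement. The second follows from (F3). ∎

### A.2 Permutation invariance

For any tuple $S$ there is a selector for which $S$ is a path. Indeed, the prefixes of $S$ have distinct types, so we may prescribe the next color at each of them. We say that such a selector *follows* $S$. By (F2), every tuple with the same type as $S$ is then also a path.

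**Proof of Lemma 2.** For part 1, use induction on the length. Automorphisms map $\sigma$-paths to $\sigma$-paths. Given paths $(T,u)$ and $(T',u')$, we may therefore apply an automorphism and assume $T=T'$. Then $u,u'$ lie in the same cell of $\chi_T$. Exactness gives an automorphism fixing $T$ and taking $u$ to $u'$.

If $G$ is Tinhofer, part 1 applies to every selector. Applied to a selector following $S$, it shows that all tuples with the type of $S$ lie in one orbit.

Conversely, suppose $T$ is not exact. Orbits always lie within cells, so some cell of $\chi_T$ contains nodes $u,v$ from different orbits of the stabilizer of $T$. Extend $(T,u)$ to a tuple $U$ containing all nodes, and let $\sigma$ follow $U$. Extend $(T,v)$ to a $\sigma$-path $U'$ of the same length. If $U$ and $U'$ had equal types, (F3) would give an automorphism fixing $T$ and taking $u$ to $v$. So their types differ, and $N_\sigma$ is not invariant. ∎

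For the next two lemmas, fix a tuple $S$ in $C(B,c)$, and let $P$ be the set of base vertices of its entries. The *core* $K$ of $S$ is the largest induced subgraph of $B-P$ with minimum degree at least two. It may be empty. It is obtained from $B-P$ by repeatedly deleting vertices of degree at most one.

Call the edges of $K$ *free* and all other edges of $B$ *bound*.

**Lemma 5.** *Two nodes lie in the same cell of $\chi_S$ exactly when they lie in the same fiber and agree on all bound edges. Consequently:*

1. *The non-singleton cells are exactly the cells over vertices of $K$.*
2. *If $c=0$ and $r\in V(K)$, then $\mathrm{tp}(C(B,0),S)=\mathrm{tp}(C(B,\mathbf 1_r),S)$.*

*Proof.* Let $\Pi$ be the partition described in the statement. Cells lie within fibers because of the attributes. Call $e\in E(v)$ *visible at $v$* if the $e$-coordinate is constant on each cell over $v$. We make three observations.

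- If $e=uv$ is visible at $u$, it is visible at $v$. A node $(v,y)$ has a neighbor over $u$, since $\deg u\ge2$, and all such neighbors have $e$-coordinate $y_e$. Nodes in the same cell have neighbors in the same cells, so they have the same $e$-coordinate.
- Every edge $e=uv$ with $v\in P$ is visible. An entry $(v,x)$ of $S$ is a singleton cell, and adjacency to it determines the $e$-coordinate over $u$.
- If all edges at $v$ but one are visible, the parity condition makes the last one visible.

Following the deletions that produce $K$, we conclude that all bound edges are visible. Thus the cells refine $\Pi$.

For the converse, fibers outside $K$ are split into singletons by $\Pi$, so $\Pi$ refines $\chi_S^0$. It remains to show that $\Pi$ is equitable. Let $D$ be a part over $u$, and let $(v,y)$ be a node with $e=uv\in E(B)$.

If $e$ is bound, $(v,y)$ is adjacent to all or none of $D$, according to whether the bound $e$-coordinates agree. If $e$ is free, $u$ has a second free edge $e'$. Flipping the coordinates $e,e'$ is an involution of $D$, so $(v,y)$ has exactly $|D|/2$ neighbors in $D$. In both cases the number depends only on the part containing $(v,y)$. By (F1), $\Pi$ is the partition into cells.

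Over a vertex $v\in V(K)$, every assignment to the bound edges occurs, and its cell has size $2^{\deg_K(v)-1}\ge2$. This proves consequence 1.

For consequence 2, changing $c(r)$ leaves the fibers containing $S$ unchanged. It also changes none of the cell sizes or neighbor counts just computed. Joining corresponding cells thus gives an equitable partition of the disjoint union that refines the initial coloring. By (F1), corresponding cells have equal colors. ∎

**Lemma 6.** *The tuple $S$ is exact if and only if its core has no cut vertex.*

*Proof.* Suppose $K$ has no cut vertex, and let $(v,x),(v,y)$ lie in one cell. By Lemma 5, $x+y$ is an even set of free edges at $v$. Split this set into pairs. Since $v$ is not a cut vertex, each pair lies on a cycle of $K$.

Let $Z$ be the sum of these cycles. Then $\partial Z=0$, so the shift by $Z$ is an automorphism. It fixes all fibers outside $K$ pointwise, and it takes $(v,x)$ to $(v,y)$. Thus $S$ is exact.

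For the converse, let $\alpha$ be any automorphism fixing $S$. For $e=uv$, the edges between the two fibers form two disjoint complete bipartite graphs, one for each value of the $e$-coordinate. The map $\alpha$ either preserves both or exchanges them. Hence $\alpha$ is the shift by the set $Z$ of edges at which it exchanges them, and $\partial Z=0$. Since $\alpha$ preserves cells, Lemma 5 gives $Z\subseteq E(K)$.

Suppose $p$ is a cut vertex of $K$. Choose edges $e,e'$ from $p$ to different components $A,A'$ of $K-p$. Summing the $Z$-degrees over $A$ shows that $Z$ has an even number of edges between $p$ and $A$. In particular, $Z\cap E(p)\ne\{e,e'\}$.

So no such $\alpha$ takes $(p,x)$ to the node obtained by flipping $e$ and $e'$. These nodes lie in the same cell, so $S$ is not exact. ∎

**Proof of Proposition 1.** Every induced subgraph $K$ of minimum degree at least two is the core of a tuple: take one node over each vertex outside $K$. The characterization now follows from Lemma 6.

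If such a $K$ has a cut vertex $p$, each component of $K-p$ contains an edge. Edges from two different components induce $2K_2$. ∎

### A.3 Expressive power of GNN-IR

**Proof of Proposition 2.** Statement 2 implies 1, and 1 implies 3 by Lemma 3.

Assume 3. In a Tinhofer graph, the tuples with the type of $S$ form the orbit of $S$, by Lemma 2. By exactness, the size of this orbit is the product over $j$ of the size of the cell of $s_j$ under $\chi_{(s_1,\dots,s_{j-1})}$. By (F2), this number depends only on the type.

A type occurring in both graphs therefore has the same multiplicity in both. So some type occurs in just one graph, say as $\mathrm{tp}(G,S)$. Let $\sigma$ follow $S$. By Lemma 2, every run of $N_\sigma$ on $G$ has this type, while no run on $H$ does. ∎

The next lemma is the known CFI lower bound. We include a proof for our form of the construction.

**Lemma 7.** *If $B$ has treewidth at least $d+1$, then $G_B\equiv_dH_B$.*

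*Proof.* By Seymour and Thomas (1993), there is a map $\beta$ that assigns a component of $B-P$ to each vertex set $P$ with $|P|\le d+1$, such that $P\subseteq P'$ implies $\beta(P')\subseteq\beta(P)$. For $B=K_{d+2}$, it is simply $\beta(P)=B-P$.

Let $S$ be a $d$-tuple of $G_B$ with base set $P$. Put $(S,S')\in R$ if $S'$ is the shift of $S$ by some $Z$ satisfying
$$
\partial Z=\mathbf 1_r+\mathbf 1_t\quad\text{for some }t\in\beta(P).
$$
Such a shift maps every fiber of $G_B$, except the one over $t$, onto the corresponding fiber of $H_B$. Taking $Z$ to be a path shows that $R$ is nonempty.

Fix such a pair. For each base vertex $v$, choose $t_v\in\beta(P\cup\{v\})\subseteq\beta(P)$. Obtain $Z_v$ by adding to $Z$ a path from $t$ to $t_v$ inside $\beta(P)$. Then $\partial Z_v=\mathbf 1_r+\mathbf 1_{t_v}$, and $Z_v$ agrees with $Z$ on all edges meeting $P$.

Define $f$ on the fiber over $v$ as the shift by $Z_v$. This is a bijection because $t_v\ne v$. For $w$ over $v$, the whole tuple $(S',f(w))$ is the shift of $(S,w)$ by $Z_v$, which gives (W1). The base set $P'$ of $S[i\to w]$ is contained in $P\cup\{v\}$. So $t_v\in\beta(P')$, which gives (W2). ∎

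**Proof of Theorem 1(a).** Every $N_\sigma$ is invariant on both graphs, by Lemma 2. Suppose none of depth $L$ separates them. By Proposition 2, they have the same types of $L$-tuples. We show that the nonempty relation
$$
R=\{(S,S')\in V(G)^L\times V(H)^L:\ \mathrm{tp}(G,S)=\mathrm{tp}(H,S')\}
$$
witnesses $G\equiv_LH$.

Given $(S,S')\in R$, choose a color-preserving bijection $f$. A color records the node's attribute, together with its equalities and adjacencies to the entries of the tuple. This gives (W1).

For (W2), we may permute the entries by (F2) and assume $i=L$. Write $S=(T,s)$ and $S'=(T',s')$, and fix $w\in V(G)$. By (F2),
$$
\mathrm{tp}(G,T)=\mathrm{tp}(H,T'),\qquad \chi_T(w)=\chi_{T'}(f(w)).
$$
Some $L$-tuple $(U,u)$ of $H$ has the type of $(T,w)$. Then $U$ and $T'$ have equal types. By Lemma 2, we may apply an automorphism of $H$ to $(U,u)$ and assume $U=T'$. Now
$$
\chi_{T'}(u)=\chi_T(w)=\chi_{T'}(f(w)).
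$$
Since $T'$ is exact, an automorphism fixing $T'$ takes $u$ to $f(w)$. Hence $(T',f(w))$ has the type of $(T,w)$, which is (W2). ∎

**Proof of Theorem 1(b).** Take $B=K_{L+2}$. Each fiber has $2^L$ nodes. The graphs $G_B,H_B$ are Tinhofer by Proposition 1, and $G_B\equiv_LH_B$ by Lemma 7. By Lemma 2, every $N_\sigma$ is invariant on both.

Let $\sigma$ be proper. Suppose $j<L$ nodes over distinct base vertices have been selected in either graph. The core is the complete graph on the other $L+2-j\ge3$ vertices. By Lemma 5, the next selected node lies over one of these vertices.

After $L$ steps the core is empty, so the coloring is discrete. Since $G_B\not\cong H_B$, (F3) shows that the final types differ. Thus $N_\sigma$ separates the graphs.

*Removing attributes and allowing width $k$.* Number the base vertices $1,\dots,L+2$. For each $j$, add a node $z_j$ adjacent to the whole fiber over $j$, and attach to $z_j$ a pendant path with $k+j$ edges. Then erase the attributes. Both resulting graphs are connected and have $O_k(L2^L)$ nodes.

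The fiber nodes and the $z_j$ have degree at least three, while all other nodes have degree at most two. A node's color determines its distance to the set of nodes of degree at least three. Hence the leaves are singleton cells.

The neighborhood of a singleton cell is a union of cells. Proceeding along the paths, we find that all new nodes are singleton cells and that every fiber is a union of cells.

A partition with these two properties is equitable exactly when its restriction to the CFI graph is equitable. So, for any tuple, the cells are those of the CFI graph for the old entries of the tuple, together with the new singletons. Automorphisms of the CFI graph extend by the identity. Both new graphs are therefore Tinhofer, and every proper selector reaches a discrete coloring after $L$ steps.

An isomorphism between the new graphs would match the nodes $z_j$ and restrict to an isomorphism $G_B\to H_B$. So none exists, and the final types again differ.

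The proof of Lemma 7 still gives $L$-WL equivalence. Let all shifts and bijections fix the new nodes, and form the base set $P$ from the old entries only.

Finally, each graph has at least $k$ singleton cells, so Lemma 1 implements $N_\sigma$ at width $k$. ∎

**Proof of Theorem 1(c).** A run on $G$ selects a tuple of length $kL$. If $G\equiv_{kL+1}H$, Lemma 4 gives a tuple of the same type in $H$. By Lemma 3, the graphs have a common output. This proves the upper bound.

For strictness, put $q=L+2$. Let $B$ consist of a clique $v_1,\dots,v_q$ and, for each $i<j$, a vertex $p_{ij}$ adjacent exactly to $v_i$ and $v_j$. Every edge meets the clique, so $B$ has no induced $2K_2$. By Proposition 1, $G_B$ and $H_B$ are Tinhofer.

Deleting at most $L$ vertices from $B$ leaves a triangle. Either three clique vertices survive, or exactly two survive together with their vertex $p_{ij}$. Hence every $L$-tuple of $G_B$ has a nonempty core. By Lemma 5, its type occurs in $H_B$. By Lemma 3, no width-one network of depth $L$ separates the graphs.

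Now suppose $R$ witnesses $G_B\equiv_{q-1}H_B$. Write $a_i=(v_i,0)$. Choose a pair
$$
\big((a_1,\dots,a_{q-1}),(a'_1,\dots,a'_{q-1})\big)\in R,
$$
and let $a'_q$ be the image of $a_q$ under its bijection. By (W1), each $a_i'$ lies over $v_i$, and these nodes are pairwise adjacent.

For each $i<j$, some pair in $R$ matches $a_i$ with $a_i'$ and $a_j$ with $a_j'$. If $j<q$, use the pair above. If $j=q$, use (W2) to replace an entry other than the $i$-th by $a_q$. This is possible because $q-1\ge2$.

The bijection of that pair sends $(p_{ij},0)$ to a node over $p_{ij}$ adjacent to both $a_i'$ and $a_j'$. These nodes and the $a_i'$ form a transversal of $H_B$, a contradiction. So $(L+1)$-WL distinguishes the graphs. ∎

**Proof of Corollary 1.** Take $G_B$ with $B=K_{d+1}$. By the proof of Theorem 1(b), its WL dimension exceeds $d-1$, and some $(d-1)$-tuple gives a discrete coloring. By Lemma 4, its dimension is at most $d$. For the bound in $n$, take the largest $d$ with $(d+1)2^{d-1}\le n$. ∎

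### A.4 Size of the examples

**Proof of Proposition 3(1).** Let $\Delta$ be the maximum degree of $B$, so that $n\ge2^{\Delta-1}$. We find a set $P$ of at most $8(\Delta-1)$ vertices meeting all cycles of $B$. One node over each vertex of $P$ then gives a discrete coloring by Lemma 5, and Lemma 4 finishes the proof.

Write $N[D]$ for the vertices of a cycle $D$ together with their neighbors.

*Step 1: $B-N[D]$ is a forest for every cycle $D$.* Otherwise it contains a cycle $D'$. Take a shortest path from $D$ to $D'$, which has length at least two. The two cycles and the path induce a connected subgraph of minimum degree at least two. The first inner vertex of the path is a cut vertex of this subgraph. This contradicts Proposition 1.

If $B$ is a cycle, one vertex suffices for $P$. Otherwise, suppress the vertices of degree two to obtain a multigraph $M$ of minimum degree at least three. Let $D$ be a shortest cycle of $M$, of length $g$. Loops and pairs of parallel edges count as cycles.

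*Step 2: $g\le8$.* Suppose $g\ge9$, and take neighborhoods in $M$. Then $M$ is simple and $D$ has no chord. None of the following can occur, since each would give a cycle of length at most $4+\lfloor g/2\rfloor<g$:

- a vertex outside $D$ with two neighbors in $D$;
- an edge inside $N[D]\setminus D$;
- a vertex outside $N[D]$ with two neighbors in $N[D]$.

Since all degrees are at least three, $M-N[D]$ is nonempty and has minimum degree at least two. It therefore contains a cycle. In $B$, this cycle and $D$ become disjoint cycles with no edge between them, contradicting Step 1.

Thus $B$ has a cycle $D$ with between one and eight vertices of degree at least three. Let $P$ consist of these vertices and their neighbors outside $D$. Then $|P|\le8(\Delta-1)$.

A cycle through any other vertex of $D$ must follow $D$ until it meets $P$. So a cycle of $B-P$ would avoid $N[D]$, which Step 1 excludes. ∎

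**Proof of Proposition 3(2).** Cubic expanders have treewidth linear in their order (Grohe and Marx 2009). Taking a block of maximum treewidth gives a 2-connected graph $A$ of maximum degree at most three, with $O(d)$ vertices and treewidth at least $d+1$.

Take an open ear decomposition of $A$ and subdivide every edge once. This gives 2-connected graphs
$$
B_1\subset\dots\subset B_L=B,\qquad L=O(d),
$$
each induced in $B$. Here $B_1$ is a cycle, and $B_j$ is obtained from $B_{j-1}$ by adding an ear. Choose a subdivision vertex $p_1$ on $B_1$, and a subdivision vertex $p_j$ on the ear added at each step $j\ge2$.

The graphs $G_B,H_B$ have bounded degree and $O(d)$ nodes. Subdivision does not decrease treewidth, so $G_B\equiv_dH_B$ by Lemma 7.

Let $\sigma$ select cells over $p_L,p_{L-1},\dots,p_1$, in that order. The initial core is $B_L$. For $j\ge2$, deleting $p_j$ from $B_j$ and then removing vertices of degree at most one leaves $B_{j-1}$. For $j=1$, it leaves nothing.

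Along every run on either graph, the successive cores are therefore $B_L,\dots,B_1,\emptyset$. None has a cut vertex. By Lemmas 6 and 2, $N_\sigma$ is invariant on both graphs. The final colorings are discrete by Lemma 5, and the graphs are not isomorphic. By (F3), $N_\sigma$ separates them. ∎
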